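# The sharp range of the chi-square test for equality of latent positions in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Tang test whether two vertices of a random graph share a latent position using a Mahalanobis distance between two rows of the adjacency spectral embedding. They obtain a chi-square limit when the edge probability matrix has fixed rank and all its non-zero eigenvalues are of the order of the average degree $n\rho_n$. We analyze the same statistic when the embedding dimension $d$ may diverge, the matrix may have full rank, and the retained eigenvalues $\lambda_1,\dots,\lambda_d$ may be barely above the noise level. No eigengap is assumed. Under the null hypothesis and under local alternatives, the statistic is asymptotically a chi-square variable plus an explicit shift. The chi-square approximation is then valid if and only if $n\rho_n\sum_{k\le d}\lambda_k^{-2}=o(\sqrt d)$. For a balanced stochastic block model with $d$ blocks, the transition occurs at $d\asymp(n\rho_n)^{2/5}$, and beyond it the size of the test tends to one. Averaging the two tested vertices before embedding removes the shift.

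## 1 Introduction

Many statistical models for networks attach an unobserved vector to each vertex and let these vectors determine the edge probabilities [9]. In the generalized random dot product graph (GRDPG) [14] the link is bilinear, so the matrix of edge probabilities has low rank. Stochastic block models and their mixed membership versions are examples. A general link function typically gives a matrix of full rank.

A basic question in these models is whether two given vertices have the same latent position. Du and Tang [4] proposed a statistic $T_{\mathrm{ASE}}$ for this purpose, closely related to that of Fan, Fan, Han and Lv [7]. Their main result, Theorem 3.2 of [4], gives central and noncentral chi-square limits for a GRDPG of fixed dimension whose non-zero eigenvalues are all of order $n\rho_n=\omega(\log n)$. They leave open the behavior of such Mahalanobis statistics in general latent position graphs.

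In this paper we remove the assumptions of fixed dimension, low rank and comparable eigenvalues. Under the conditions of Section 2, Theorem 3.1 shows that
$$T_{\mathrm{ASE}}=Q_n+\gamma_n+o_{\mathbb P}(\sqrt d+\gamma_n),\qquad \gamma_n\asymp n\rho_n\sum_{k\le d}\lambda_k^{-2},$$
where $Q_n$ is asymptotically chi-square and $\gamma_n$ is explicit. This gives a necessary and sufficient condition for the chi-square calibration. The result applies to continuous positive semidefinite kernels of infinite rank, even when the embedding dimension cuts through a repeated eigenvalue.

The closest later work is that of Xie [18], of Fan, Fan, Lv and Yang [8], and of Tang and Cape [17]. These papers give sufficient conditions for limit theorems, and each relies on exact low rank or on a gap in the population spectrum. We show instead that the noise separates the sample eigenvalues enough for the test to work.

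Section 2 describes the model and the assumptions. Section 3 states the results and compares them with earlier work. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Model Setting

### 2.1 Random graphs and latent positions

Let $P=(p_{st})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{st}$, $s<t$, are independent Bernoulli$(p_{st})$ variables. A latent position graph has $p_{st}=\rho_n f(X_s,X_t)$ for a kernel $f$ and a sparsity factor $\rho_n\in(0,1]$. The GRDPG is the case $f(x,y)=x^\top I_{a,b}y$, where $I_{a,b}=\operatorname{diag}(I_a,-I_b)$. We always condition on the latent positions.

Write $P=\sum_k\lambda_ku_ku_k^\top$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $|P|=\sum_k|\lambda_k|u_ku_k^\top$. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. The largest Euclidean norm of a row of a matrix $M$ is $\|M\|_{2\to\infty}$. The two vertices being tested are $i\neq j$.

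### 2.2 Adjacency spectral embedding

Let $d=d_n$ be a deterministic embedding dimension. Suppose that $a$ of $\lambda_1,\dots,\lambda_d$ are positive and $b=d-a$ are negative.

**Definition 2.1.** Let $\hat S$ be the diagonal matrix of the $a$ largest and the $b$ smallest eigenvalues of $A$. Let $\hat U$ contain corresponding orthonormal eigenvectors, and let $\hat{\mathcal U}$ be their span. The adjacency spectral embedding is $\hat X=\hat U|\hat S|^{1/2}$, with rows $\hat X_s$. We put $\hat p_{st}=\hat X_s^\top I_{a,b}\hat X_t$.

Without an eigengap, $\hat{\mathcal U}$ need not be close to $\mathcal U=\operatorname{span}(u_1,\dots,u_d)$. We therefore also use the subspaces $\mathcal S_-\subseteq\mathcal U\subseteq\mathcal S_+$ given by
$$\mathcal S_-=\operatorname{span}\{u_k:|\lambda_k|>2|\lambda_{d+1}|\},\qquad \mathcal S_+=\operatorname{span}\{u_k:|\lambda_k|\ge|\lambda_d|/2\}.$$
In the following conditions, $c_0,C_0>0$ do not depend on $n$.

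**Condition 1.** $|P|_{ss}\le C_0\rho_n$ and $p_{st}(1-p_{st})\ge c_0\rho_n$ for all $s,t$.

**Condition 2.** $|\lambda_d|/\sqrt{n\rho_n}\to\infty$ and $|\lambda_d|\ge c_0\log n$.

**Condition 3.** $\|(I-\Pi_{\mathcal S_-})Pe_s\|^2=o(\rho_n|\lambda_d|)$ for $s=i,j$.

The first part of Condition 1 bounds the norms of the canonical latent positions. For positive semidefinite $P$ it only says that $p_{ss}\le C_0\rho_n$. Condition 2 places the retained eigenvalues above the noise level, by a factor that may diverge arbitrarily slowly. Condition 3 concerns only the two tested rows and is used only for the plug-in variance estimate. It is vacuous when $P$ has rank $d$, and it holds automatically for the kernels of Corollary 3.3.

If $P$ has rank $d$ or is positive semidefinite, then under these conditions Definition 2.1 selects the $d$ eigenvalues of largest modulus, as in [4], with probability tending to one.

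### 2.3 The null hypothesis and local alternatives

Let $v=(e_i-e_j)/\sqrt2$. The hypothesis $\mathbb H_0\colon X_i=X_j$ implies $Pv=0$, and this is all we use. Let $V$ be the diagonal matrix with
$$V_{ss}=\tfrac12\{p_{is}(1-p_{is})+p_{js}(1-p_{js})\}.$$
For a subspace $\mathcal S$ with orthonormal basis $U$, define
$$M_{\mathcal S}=U(U^\top VU)^{-1}U^\top,\qquad \mu(\mathcal S)=(Pv)^\top M_{\mathcal S}Pv=\max_{u\in\mathcal S}\{2u^\top Pv-u^\top Vu\}.$$
The noncentrality parameter is $\mu_n=\mu(\mathcal U)$. We consider sequences satisfying
$$\|Pv\|^2=O(\rho_n\sqrt d),\qquad \mu(\mathcal S_+)-\mu(\mathcal S_-)=o(\sqrt d).\tag{2.1}$$
These include the null hypothesis, for which $\mu_n=0$. When $P$ has rank $d$, (2.1) just says that $\mu_n=O(\sqrt d)$. In general, its second part ensures that the noncentrality is insensitive to how near-ties at the cut are broken.

## 3 Test Statistics Using Adjacency Spectral Embedding

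### 3.1 Testing $\mathbb H_0\colon X_i=X_j$

The statistic of [4] is
$$T_{\mathrm{ASE}}=n(\hat X_i-\hat X_j)^\top(\hat\Sigma_i+\hat\Sigma_j)^{-1}(\hat X_i-\hat X_j),\qquad 
\hat\Sigma_s=n\hat S^{-1}\Bigl[\sum_t\hat X_t\hat X_t^\top\hat p_{st}(1-\hat p_{st})\Bigr]\hat S^{-1}.$$
Define the shift
$$\gamma_n=2\operatorname{tr}(V)\sum_{k=1}^d\lambda_k^{-2}.$$
We write $Z_n\approx\chi^2_d(\mu_n)$ if $\sup_x|\mathbb P(Z_n\le x)-\mathbb P(\chi_d^2(\mu_n)\le x)|\to0$.

**Theorem 3.1.** *Assume Conditions 1–3 and (2.1). There are random variables $Q_n\approx\chi^2_d(\mu_n)$ such that*
$$T_{\mathrm{ASE}}=Q_n+\gamma_n+o_{\mathbb P}(\sqrt d+\gamma_n).\tag{3.1}$$
*Consequently,*
$$T_{\mathrm{ASE}}\approx\chi_d^2(\mu_n)\quad\Longleftrightarrow\quad n\rho_n\sum_{k=1}^d\lambda_k^{-2}=o(\sqrt d).\tag{3.2}$$
*Suppose $\mathbb H_0$ holds and $\gamma_n/\sqrt{2d}\to\kappa\in[0,\infty]$. Then the probability that $T_{\mathrm{ASE}}$ exceeds the $1-\alpha$ quantile of $\chi_d^2$ tends to $\mathbb P\{N(0,1)>z_{1-\alpha}-\kappa\}$, where $z_{1-\alpha}$ is the standard normal quantile.*

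**Remark.** In the setting of [4], $P$ has fixed rank $d$ and $|\lambda_d|\asymp n\rho_n=\omega(\log n)$. Then $|P|_{ss}\le\|Pe_s\|^2/|\lambda_d|=O(\rho_n)$ and $\gamma_n\to0$. Substituting $P=\rho_nXI_{a,b}X^\top$ shows that $\mu_n$ is the noncentrality parameter of [4]. Thus Theorem 3.1 contains Theorem 3.2 of [4], provided the edge probabilities stay away from one. This proviso is automatic when $\rho_n\to0$.

The next two results lie outside that setting.

**Corollary 3.2.** *Consider a stochastic block model with $d\ge2$ equal blocks and edge probabilities $\rho_np_1$ within blocks and $\rho_np_2$ between blocks, where $0<p_2<p_1<1$ are fixed. Suppose $d=o(\sqrt{n\rho_n})$ and $d\log n=O(n\rho_n)$. If $i$ and $j$ are in the same block, then $T_{\mathrm{ASE}}\approx\chi^2_d$ if and only if $d=o((n\rho_n)^{2/5})$. If $d/(n\rho_n)^{2/5}\to\infty$, the size of the test tends to one.*

**Corollary 3.3.** *Let $f$ be a continuous positive semidefinite kernel on a compact metric space, with values in $(0,1)$. Let $X_i=X_j=x_0$ lie in the support of a distribution $F$, and let the other latent positions be an i.i.d. sequence from $F$. For almost every such sequence, Theorem 3.1 holds with $\mu_n=0$ for every $d\to\infty$ satisfying Condition 2.*

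For example, if $\lambda_k\asymp n\rho_nk^{-\vartheta}$ for $k\le d$ in Corollary 3.3, then the chi-square approximation holds exactly when $d=o((n\rho_n)^{2/(4\vartheta+1)})$. The spacings and multiplicities of the eigenvalues play no role.

### 3.2 Removing the shift

The shift arises because the sample eigenvectors tilt toward the difference of the two rows being compared. It disappears if those rows are averaged first. Put
$$\Omega=I-vv^\top,\qquad B=\Omega A\Omega,\qquad \xi=\Omega Av.$$
Thus $\xi_s=(A_{is}-A_{js})/\sqrt2$ for $s\ne i,j$, and $\xi_i=\xi_j=0$. Let $W$ contain orthonormal eigenvectors for the $a$ largest and $b$ smallest eigenvalues of $B$, and let $\mathcal W$ be their span. Define
$$T_{\mathrm{SYM}}=\xi^\top W\bigl(W^\top\operatorname{diag}(\xi_s^2)W\bigr)^{-1}W^\top\xi .$$
This is a self-normalized statistic of the kind studied by Eaton and Efron [5].

**Theorem 3.4.** *Under Conditions 1–2 and (2.1), $T_{\mathrm{SYM}}\approx\chi^2_d(\mu_n)$.*

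In Corollary 3.2, this extends the valid range from $d=o((n\rho_n)^{2/5})$ to $d=o((n\rho_n)^{1/2})$.

### 3.3 Relationship with previous work

1. Xie [18] proves Berry–Esseen bounds for rows of the embedding when $n\rho_n\gtrsim\log n$ and $P$ has exact, possibly growing, rank. He also obtains a more powerful test from a one-step estimator. Theorem 3.1 does not require low rank, and it locates the point at which the chi-square approximation fails.

2. Fan, Fan, Lv and Yang [8] allow weak eigenvalues and omit some of them from the statistic. They assume $n\rho_n\gg\log^8n$ and that $|\lambda_k|/|\lambda_{k+1}|$ is bounded away from one for every retained $k$. This forces $d=O(\log n)$. Here $d$ may be a power of $n$, and eigenvalues may coincide.

3. Tang and Cape [17] treat kernels of infinite rank with a different statistic, whose null limit is a weighted sum of chi-square variables. Their eigenvector expansions assume $|\lambda_d|-|\lambda_{d+1}|\gtrsim\sqrt{n\rho_n}$. Their row-wise normal approximation assumes a gap of larger order than $(n\rho_n)^{3/4}$. We keep the Mahalanobis statistic and allow the gap to be zero. Their indefinite kernels, however, need not satisfy Condition 1.

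4. Several ideas used here have earlier sources. The breakdown of chi-square approximations in growing dimension is classical for likelihood ratios [13]. Lemma A.1 combines the series expansion of [3] with leave-one-out arguments as in [1]. Lemma A.3 uses Lindeberg replacement as in [12]. Lemma A.4 starts from a Bernoulli covariance identity of the type used to compute degrees of freedom [6]. Inverse spectral gaps are known to appear in such formulas for Gaussian matrices [2]. We use the identity in the opposite direction, to bound the inverse gaps.

## 4 Discussion

For eigenvalues above the noise level, the calibration of $T_{\mathrm{ASE}}$ is governed by the single ratio $\gamma_n/\sqrt d$. Neither low rank nor an eigengap is needed. Consistency of the eigenspace estimate is also not sufficient, since it holds throughout the range of Corollary 3.2.

The equivalence (3.2) is proved under Conditions 1–3 and for deterministic $d$. It does not cover eigenvalues of order $\sqrt{n\rho_n}$ or smaller, and so excludes the over-specified embeddings studied in [15]. We have not treated the Laplacian or degree-corrected statistics of [4]. For the latter, the two tested rows are not exchangeable under the null hypothesis, so a different argument would be needed.

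## Appendix A: Proofs of main results

Conditions 1–2 and (2.1) are assumed throughout, and $n$ is large. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$. "With high probability" (w.h.p.) means with probability $1-O(n^{-5})$. The letters $s,t$ index vertices and $k,l$ index eigenvectors. Put
$$\rho=\rho_n,\quad\Delta=n\rho,\quad\lambda=|\lambda_d|,\quad\epsilon=\Delta/\lambda^2\to0,\quad\eta=\rho/\lambda,\quad\sigma=\sqrt d+\gamma_n .$$
Condition 1 gives $p_{st}\lesssim\rho$ and $\sum_k|\lambda_k|\lesssim\Delta$. Hence
$$c\rho I\preceq V\preceq C\rho I,\qquad \sigma\lesssim d\lesssim\Delta/\lambda=\epsilon\lambda,\qquad \eta d\lesssim\epsilon\rho,\qquad\log n\lesssim\lambda\lesssim\Delta.$$

We use two published concentration results.

* [11, Theorem 5.2]. If $n\max p_{st}\lesssim\Delta$ and $\Delta\gtrsim\log n$, then $\|A-\mathbb EA\|\lesssim\sqrt\Delta$ w.h.p.
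* Talagrand's inequality ([16, Theorem 1.4]; see [10, Chapter 7] for this form). Let $Z_t$ be independent centered vectors in a separable Hilbert space with $\|Z_t\|\le L$, and let $Z=\|\sum_tZ_t\|$. If $\mathcal V\ge\sup_{\|f\|\le1}\sum_t\mathbb E\langle f,Z_t\rangle^2+16L\,\mathbb EZ$, then
$$\mathbb P(Z\ge\mathbb EZ+u)\le C\exp\Bigl\{-\frac{u}{CL}\log\Bigl(1+\frac{uL}{\mathcal V}\Bigr)\Bigr\}.$$

Let $E=A-P$ and $\zeta=Ev$. Since $\|Pe_s\|\lesssim\sqrt\Delta$, w.h.p.
$$\|E\|+\|\xi\|+\|B-P\|+\max_s\|Be_s\|\lesssim\sqrt\Delta=o(\lambda).\tag{A.1}$$
By Weyl's inequality, the ordered eigenvalues of $A$, $B$ and $P$ then agree up to $O(\sqrt\Delta)$.

Let $\beta_1\ge\dots\ge\beta_{n-1}$ be the eigenvalues of $B$ on $v^\perp$, with orthonormal eigenvectors $w_l$ chosen as functions of $B$. Put $z_l=w_l^\top\xi$ and $\tau=-A_{ij}$. Then
$$Av=\xi+\tau v,\qquad Aw_l=\beta_lw_l+z_lv.\tag{A.2}$$
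Every eigenpair $(\hat\lambda,\hat u)$ of $A$ therefore satisfies
$$(\hat\lambda-\beta_l)\,w_l^\top\hat u=z_l\,v^\top\hat u.\tag{A.3}$$
Let $\mathcal N=\{l:|\beta_l|\ge\lambda/4\}$, let $W_{\mathcal N}$ have columns $w_l$ for $l\in\mathcal N$, and let $\Pi_{\mathcal N}=W_{\mathcal N}W_{\mathcal N}^\top$. W.h.p. these columns include those of $W$.

For $s\ne i,j$ put $S_s=|A_{is}-A_{js}|$, $q_s=\mathbb ES_s\asymp\rho$ and $\theta_s=(p_{is}-p_{js})/q_s$. Set all three to zero for $s=i,j$. Observing $B$ is equivalent to observing $A_{ij}$, the sums $A_{is}+A_{js}$, and the edges avoiding $i,j$. Given $B$, the variables $\sqrt2\,\xi_s$ with $S_s=1$ are thus independent signs with means $\theta_s$. By (2.1), $\sum_sq_s\theta_s^2\lesssim\sqrt d$.

### A.1 Bounds for the sample eigenspaces

**Lemma A.1.** *Let $\Xi=\operatorname{diag}(S_s-q_s)$.*

*(a) W.h.p., $\|\hat U\|_{2\to\infty}^2+\|W_{\mathcal N}\|_{2\to\infty}^2\lesssim\eta$, $\ |\mathcal N|\lesssim\epsilon\lambda$ and $\|\hat X\|_{2\to\infty}^2\lesssim\rho$.*

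*(b) $\|\hat U^\top Ee_s\|^2=o_{\mathbb P}(\rho\lambda)$ for $s=i,j$.*

*(c) $\|W_{\mathcal N}^\top\Xi W_{\mathcal N}\|_F=o_{\mathbb P}(\rho)$ and $\|W_{\mathcal N}^\top\Xi\theta\|^2=o_{\mathbb P}(\rho)$.*

*Proof.* Put $r=\lambda/8$, $\Psi=|P|+2rI$ and $\Phi=P\Psi^{-1}$. Since $x^2/(|x|+2r)^2\le|x|/\lambda$,
$$\|\Phi\|\le1,\qquad\|\Phi\|_{2\to\infty}^2\lesssim\eta,\qquad\|\Phi\|_F^2\lesssim\epsilon\lambda.$$
Fix $\Omega_0\in\{I,\Omega\}$. Left multiplication by $\Omega_0$ does not increase any of these norms. For a set $R$ of vertices, let $E^R$ be $E$ with the rows and columns in $R$ set to zero. Define a matrix with rows in $\ell_2$ by
$$Y^R=\bigl[\Phi\mid(E^R\Omega_0/r)\Phi\mid(E^R\Omega_0/r)^2\Phi\mid\cdots\bigr]$$
if $\|E^R\|\le r/2$, and by $Y^R=0$ otherwise. Then $\|Y^R\|\le2$ and $\|Y^R\|_F^2\lesssim\epsilon\lambda$. Write $Y=Y^\emptyset$. When $\|E\|\le r/2$, subtracting the recursions for consecutive blocks gives
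$$\|Y-Y^R\|_F\le\frac2r\|(E-E^R)\Omega_0Y^R\|_F\le\frac2r\sum_{s\in R}\bigl(\|e_s^\top E\Omega_0Y^R\|+\|E\|\,\|Y^R\|_{2\to\infty}\bigr).\tag{A.4}$$

Let $R$ be a singleton or $\{i,j\}$, and let $s\in R$. Condition on $Y^R$ and put $L=\max(\|Y^R\|_{2\to\infty},C_1\sqrt\eta)$ with $C_1\ge1$. Apart from a diagonal term of norm at most $L$, the row $e_s^\top E\Omega_0Y^R$ is a sum of independent centered vectors of norm at most $L$. This sum has expected norm $\lesssim\sqrt{\Delta\eta}$, and variance $\lesssim\rho=\lambda\eta$ in every unit direction.

Apply Talagrand's inequality with $\mathcal V=C\lambda L^2/C_1$ and $u=rL/40$. The failure probability is at most $C\exp\{-c\lambda\log(1+cC_1)\}$, which is below $n^{-7}$ for a large constant $C_1$. Thus w.h.p. (A.4) is at most $L/5$ for all such $R$. Since $L\le C_1\sqrt\eta+\|Y\|_{2\to\infty}+\|Y-Y^R\|_F$, we get
$$\|Y-Y^R\|_F\le\tfrac14\bigl(C_1\sqrt\eta+\|Y\|_{2\to\infty}\bigr).$$
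Row $s$ of $Y^{\{s\}}$ is $(e_s^\top\Phi,0,0,\dots)$. Taking the maximum over $s$ and rearranging yields, w.h.p.,
$$\|Y\|_{2\to\infty}+\|Y^R\|_{2\to\infty}+\|Y-Y^R\|_F\lesssim\sqrt\eta.\tag{A.5}$$

Let $U=\hat U$ if $\Omega_0=I$ and $U=W_{\mathcal N}$ if $\Omega_0=\Omega$. Let $\Lambda$ hold the corresponding eigenvalues, so that $|\Lambda|\succeq2rI$. By (A.1) and (A.2), $\|PU\Lambda^{-1}\|\le2$. Hence
$$PU\Lambda^{-1}=\Phi\Gamma,\qquad\Gamma=\Psi U\Lambda^{-1},\qquad\|\Gamma\|\le3.\tag{A.6}$$
Iterating $U=\Omega_0(P+E)U\Lambda^{-1}$ gives
$$U=\Omega_0\sum_{m\ge0}(E\Omega_0/r)^m\Phi\,\Gamma(r\Lambda^{-1})^m=\Omega_0Y\Gamma',\qquad\|\Gamma'\|\le6.\tag{A.7}$$
This proves the first claim in (a). Summing it over the rows proves the second.

For the third, multiply (A.7) for $\hat U$ by $|\hat S|^{1/2}$. The terms with $m\ge1$ contribute $O(\sqrt{\eta\lambda})=O(\sqrt\rho)$ to each row. Next,
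$$(\hat U^\top|P|\hat U)^2\preceq\hat U^\top P^2\hat U\preceq4\hat S^2.$$
Operator monotonicity of the square root gives $\||P|^{1/2}\hat U|\hat S|^{-1/2}\|^2\le2$. Row $s$ of the term $m=0$ therefore has squared norm at most $2|P|_{ss}\lesssim\rho$.

For (b) and (c) take $R=\{i,j\}$. The matrix $Y^R$ is independent of $\Xi$, $Ee_i$ and $Ee_j$. Conditional second moments and (A.5) give, for $s=i,j$,
$$\|Y^{R\top}Ee_s\|^2+\|\Xi Y^R\|_F^2=O_{\mathbb P}(\epsilon\rho\lambda),\qquad \|Y^{R\top}\Xi Y^R\|_F^2=O_{\mathbb P}(\rho\cdot\eta\cdot\epsilon\lambda)=O_{\mathbb P}(\epsilon\rho^2),$$
$$\|Y^{R\top}\Xi\theta\|^2=O_{\mathbb P}(\eta\sqrt d),\qquad\|\Xi\theta\|^2=O_{\mathbb P}(\sqrt d).$$
Replacing $Y^R$ by $Y$ through (A.5), we obtain
$$\|Y^\top Ee_s\|^2=O_{\mathbb P}(\epsilon\rho\lambda),\qquad\|Y^\top\Xi Y\|_F=O_{\mathbb P}(\sqrt\epsilon\rho+\eta),\qquad\|Y^\top\Xi\theta\|^2=O_{\mathbb P}(\eta\sqrt d).$$
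Now use (A.7) and $\Omega\Xi=\Xi$. ∎

Let $\hat V$ be defined like $V$, with $\hat p$ in place of $p$.

**Lemma A.2.** *Both $\mu(\hat{\mathcal U})$ and $\mu(\mathcal W)$ equal $\mu_n+o_{\mathbb P}(\sqrt d)$. Under Condition 3, $\|\hat V-V\|_F^2=o_{\mathbb P}(\rho\lambda)$.*

*Proof.* Let $(\mathcal S,A')$ be $(\hat{\mathcal U},A)$ or $(\mathcal W,B)$. Let $U_-,\Lambda_-$ hold the eigenpairs of $P$ that define $\mathcal S_-$, and put $Z=(I-\Pi_{\mathcal S})U_-\Lambda_-$. We have
$$\|(I-\Pi_{\mathcal S})A'\|\le|\lambda_{d+1}|+C\sqrt\Delta,\qquad|\Lambda_-|\succeq\max(2|\lambda_{d+1}|,\lambda)I.$$
From $U_-\Lambda_-=A'U_--(A'-P)U_-$ we get $\|Z\|\le(\frac12+o(1))\|Z\|+C\sqrt\Delta$. Thus $\|Z\|\lesssim\sqrt\Delta$ and $\|(I-\Pi_{\mathcal S})\Pi_{\mathcal S_-}\|\lesssim\sqrt\epsilon$. Exchanging the roles of $A'$ and $P$, and using $\|(I-\Pi_{\mathcal S_+})P\|\le\lambda/2$, gives $\|(I-\Pi_{\mathcal S_+})\Pi_{\mathcal S}\|\lesssim\sqrt\epsilon$.

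The maximizer in the definition of $\mu(\cdot)$ has norm $\lesssim\|Pv\|/\rho$. Project it from $\mathcal S_-$ onto $\mathcal S$, or from $\mathcal S$ onto $\mathcal S_+$. This changes the objective by $O(\sqrt\epsilon\|Pv\|^2/\rho)=o(\sqrt d)$. So $\mu(\mathcal S)$ lies between $\mu(\mathcal S_-)$ and $\mu(\mathcal S_+)$ up to $o(\sqrt d)$. The same holds for $\mu_n$, and (2.1) gives the first claim.

For $s=i,j$, the vector $(\hat p_{st}-p_{st})_t$ equals $\Pi_{\hat{\mathcal U}}Ee_s-(I-\Pi_{\hat{\mathcal U}})Pe_s$. Its norm is at most
$$\|\hat U^\top Ee_s\|+\|Z\|\,\|U_-^\top e_s\|+\|(I-\Pi_{\mathcal S_-})Pe_s\|=o_{\mathbb P}(\sqrt{\rho\lambda}),$$
because $\|U_-^\top e_s\|^2\le|P|_{ss}/\lambda$. By Lemma A.1(a) the $\hat p_{st}$ are bounded, and $x(1-x)$ is Lipschitz on bounded sets. ∎

### A.2 Proof of Theorem 3.4

Let $V^*=\operatorname{Cov}(\xi\mid B)=\frac12\operatorname{diag}(S_s(1-\theta_s^2))$. For $s\ne i,j$ we have $q_s-2V_{ss}=(p_{is}-p_{js})^2$. So each of $V^*$ and $\frac12\operatorname{diag}(S_s)$ differs from $V+\Xi/2$ by a diagonal matrix of trace norm $O_{\mathbb P}(\sqrt d)$. Also, $\mathbb E[\xi\mid B]$ equals $\Xi\theta/\sqrt2+Pv$, except in coordinates $i,j$, where the difference is $O(\rho)$. Since $\eta\sqrt d=o(\rho)$ and $W_{\mathcal N}^\top\zeta=W_{\mathcal N}^\top(\xi-Pv)$, Lemma A.1 gives
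$$\|W_{\mathcal N}^\top(V^*-V)W_{\mathcal N}\|_F+\|W_{\mathcal N}^\top(\tfrac12\operatorname{diag}(S_s)-V)W_{\mathcal N}\|_F+\|\mathbb E[W_{\mathcal N}^\top\zeta\mid B]\|^2=o_{\mathbb P}(\rho).\tag{A.8}$$
In particular, $\|\operatorname{diag}(S_s)W_{\mathcal N}\|^2\lesssim\rho$ with probability tending to one.

Because $\xi_s^2=S_s/2$, Theorem 3.4 follows from (A.8) and the next lemma.

**Lemma A.3.** *Let $\Sigma$ be a symmetric matrix determined by $B$, with $\|\Sigma-W^\top VW\|_F=o_{\mathbb P}(\rho)$. Then $\xi^\top W\Sigma^{-1}W^\top\xi\approx\chi^2_d(\mu_n)$.*

*Proof.* Condition on $B$. The statistic is $\|\bar g+\sum_s\varepsilon_sg_s\|^2$, where the $\varepsilon_s$ are independent, centered and bounded by $2$, and
$$g_s=S_s\Sigma^{-1/2}W^\top e_s/\sqrt2,\qquad\bar g=\Sigma^{-1/2}W^\top\mathbb E[\xi\mid B].$$
Let $C_*=\sum_s\operatorname{Var}(\varepsilon_s)g_sg_s^\top$. By Lemmas A.1–A.2 and (A.8), on a set of $B$ of probability tending to one,
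$$\max_s\|g_s\|^2\lesssim\lambda^{-1},\quad\Bigl\|\sum_sg_sg_s^\top\Bigr\|\lesssim1,\quad\|C_*-I\|_F=o(1),\quad\|\bar g\|^2=\mu_n+o(\sqrt d)\lesssim\sqrt d.$$

The diagonal part $\sum_s\varepsilon_s^2\|g_s\|^2$ has variance $O(d/\lambda)=o(1)$, so it may be replaced by its mean. The same is true for Gaussian $\varepsilon_s$ with the same variances. What remains is affine in each $\varepsilon_s$, with slope $2g_s^\top(\bar g+\sum_{t\ne s}\varepsilon_tg_t)$. Whichever of the other variables are Gaussian, this slope has third absolute moment $\lesssim\|g_s\|^3+|g_s^\top\bar g|^3$.

Divide the statistic by $\sqrt d$ and apply a test function with three bounded derivatives. Replacing the $\varepsilon_s$ by Gaussians one at a time changes the expectation by at most
$$Cd^{-3/2}\sum_s\bigl(\|g_s\|^3+|g_s^\top\bar g|^3\bigr)\lesssim\lambda^{-1/2}d^{-3/2}(d+\|\bar g\|^3)\to0.$$
For $G\sim N(0,I_d)$ we have $\|\bar g+C_*^{1/2}G\|^2=\|\bar g+G\|^2+o_{\mathbb P}(\sqrt d)$. Changing $\|\bar g\|^2$ to $\mu_n$ costs another $o_{\mathbb P}(\sqrt d)$. Finally, $\chi^2_d(\mu)$ gives probability $o(1)$ to intervals of length $o(\sqrt d)$, uniformly in their location and in $\mu$. Hence the distribution functions converge uniformly. ∎

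We record two further consequences of (A.8). By Hoeffding's inequality, with probability tending to one,
$$\mathbb E[(u^\top\zeta)^4\mid B]\lesssim\rho^2\|u\|^4\quad\text{for all }u\text{ in the range of }\Pi_{\mathcal N}.\tag{A.9}$$
Also, a quadratic form in independent bounded centered variables has variance at most a constant times the squared Frobenius norm of its matrix. So for any $d\times d$ matrix $M$ determined by $B$,
$$\zeta^\top WMW^\top\zeta=\operatorname{tr}(MW^\top VW)+O_{\mathbb P}(\rho\|M\|_F).\tag{A.10}$$

### A.3 Separation of the sample eigenvalues

The following lemma takes the place of an eigengap assumption. Let $\lambda_k^+$ be the $k$th largest eigenvalue of $P$.

**Lemma A.4.** *Let $a'\ge1$ be deterministic with $\lambda_{a'}^+\ge\lambda/2$, and put $\sigma'=\sqrt{a'}+\Delta\sum_{k\le a'}(\lambda_k^+)^{-2}$. Then*
$$\mathcal I(a'):=\sum_{k\le a'<l,\ l\in\mathcal N}\frac{\eta}{\beta_k-\beta_l+\eta}=O_{\mathbb P}(\sqrt\epsilon\,\sigma').$$

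*Proof.* We use $a'\lesssim\Delta/\lambda\le\sqrt\Delta$ throughout.

*Step 1: a resampling identity.* Let $F(B)=\sum_{k\le a'}\beta_k$ and $G=\sum_{k\le a'}w_kw_k^\top$. For a pair $e=\{s,t\}$ avoiding $i,j$, flipping $A_{st}$ adds
$$H_e=-\operatorname{sgn}(E_{st})(e_se_t^\top+e_te_s^\top)$$
to $B$. Put $\mathcal R_e=F(B+H_e)-F(B)-\operatorname{tr}(GH_e)$. By Ky Fan's maximum principle, $\mathcal R_e\ge0$.

Resampling $A_{st}$ flips it with conditional probability $|E_{st}|$ and leaves $\mathbb EF(B)$ unchanged. Summing over these pairs,
$$\mathbb E\sum_e|E_{st}|\,\mathcal R_e=\mathbb E\operatorname{tr}(GE'),\tag{A.11}$$
where $E'$ is $E^{\{i,j\}}$ with its diagonal set to zero. Let $K=\mathbb E[E^2]$, a diagonal matrix with $\|K\|\lesssim\Delta$. We will show that both sides of (A.11) contain the term
$$\mathcal T=2\sum_{k\le a'}w_k^\top Kw_k/\beta_k,$$
which then cancels.

*Step 2: a lower bound on $\mathcal R_e$.* Work on the event where (A.1) holds and $\|W_{\mathcal N}\|^2_{2\to\infty}\le\bar\eta=C\eta$. Write $H=H_e$ and $H_{lk}=w_l^\top Hw_k$. Then $\|\Pi_{\mathcal N}H\Pi_{\mathcal N}\|_F\le2\bar\eta$ and $\|H\Pi_{\mathcal N}\|_F^2\le2\bar\eta$.

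Put $\eta_l=20\bar\eta$ for $l\in\mathcal N$ and $\eta_l=20$ otherwise. For $k\le a'<l$ let
$$M_{lk}=\frac{H_{lk}}{\beta_k-\beta_l+\eta_l}.$$
Let $M'$ and $M''$ consist of the rows with $l\in\mathcal N$ and $l\notin\mathcal N$, respectively. Then $\|M'\|_F\le1/10$ and $\|M''\|_F\le\sqrt{2\bar\eta}/20$.

Let $W_1=(w_k)_{k\le a'}$ and $W_2=(w_l)_{l>a'}$. The matrix $O=W_1(I-M^\top M)^{1/2}+W_2M$ has orthonormal columns, and
$$\operatorname{tr}(O^\top BO)=F(B)-\sum_{k,l}(\beta_k-\beta_l)M_{lk}^2.$$
Also, $\operatorname{tr}(O^\top HO)$ equals $\operatorname{tr}(GH)+2\sum_{k,l} H_{lk}M_{lk}$ plus three errors:

* The $(1,1)$ block contributes at most $\|W_1^\top HW_1\|\,\|M\|_F^2\le2\bar\eta\|M\|_F^2$.
* The cross blocks contribute at most $2\|M\|_F^2\,\|W_1^\top HW_2M\|\le2\bar\eta\|M\|_F^2$.
* The $(2,2)$ block contributes at most $2\|W_2M\|_{2\to\infty}^2\le4\bar\eta\|M'\|_F^2+4\|M''\|_F^2$.

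The errors total at most $\sum_{k,l}\eta_lM_{lk}^2$. Ky Fan's principle now gives
$$\mathcal R_e\ge\sum_{k\le a'<l}\frac{(w_l^\top H_ew_k)^2}{\beta_k-\beta_l+\eta_l}.\tag{A.12}$$

*Step 3: summing over $e$.* For $l\in\mathcal N$ with $l>a'$, the matrix $w_lw_k^\top+w_kw_l^\top$ has squared Frobenius norm $2$. Its diagonal and its rows and columns $i,j$ contribute $O(\eta)$ to this. Hence $\sum_e(w_l^\top H_ew_k)^2\ge1/2$. Since $|E_{st}|\ge c_0\rho$, these $l$ contribute at least $c\lambda\,\mathcal I(a')$ to $\sum_e|E_{st}|\mathcal R_e$.

For $l\notin\mathcal N$, convexity gives $(\beta_k-\beta_l+20)^{-1}\ge\beta_k^{-1}-(20-\beta_l)\beta_k^{-2}$. Moreover,
$$\|\Pi_{\mathcal N}H_ew_k\|^2\le2\bar\eta\|H_ew_k\|^2,\qquad\|BH_ew_k\|\lesssim\sqrt\Delta\,\|H_ew_k\|,\qquad\bar\eta\lesssim\sqrt\Delta/\beta_k.$$
So the terms of (A.12) with a given $k$ and $l\notin\mathcal N$ sum to at least
$$\beta_k^{-1}\bigl(1-C\sqrt\Delta/\beta_k\bigr)\|H_ew_k\|^2.$$
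Since $\mathbb E|E_{st}|=2p_{st}(1-p_{st})$, Bernstein's inequality gives, w.h.p.,
$$\sum_e|E_{st}|\,\|H_ew_k\|^2=\sum_{s\ne i,j}w_k(s)^2\sum_{t\ne s,i,j}|E_{st}|\ge\sum_{s\ne i,j}w_k(s)^2\bigl(2K_{ss}-C\sqrt{\Delta\lambda}\bigr).$$
After dividing by $\beta_k$ and summing over $k$, the omitted rows $i,j$ cost $O(\Delta/\lambda)$. Also $a'\sqrt{\Delta/\lambda}\lesssim\sqrt{a'\Delta}$. Thus, w.h.p.,
$$\sum_e|E_{st}|\mathcal R_e\ge c\lambda\,\mathcal I(a')+\mathcal T-C\sqrt\Delta\,\sigma'.\tag{A.13}$$

*Step 4: the right side of (A.11).* The matrix $E-E'$ is a bounded diagonal matrix plus a matrix of rank at most four and norm $O(\sqrt\Delta)$. Hence $\operatorname{tr}(GE')\le\sum_{k\le a'}w_k^\top Ew_k+C\sqrt\Delta$.

Let $\phi_k=Pw_k/\beta_k$. By (A.2), $\phi_k=w_k-(Ew_k-z_kv)/\beta_k$. Expanding,
$$w_k^\top Ew_k=\phi_k^\top E\phi_k+\frac2{\beta_k}\bigl\{w_k^\top Kw_k+\phi_k^\top(E^2-K)\phi_k-z_kw_k^\top Ev\bigr\}+O(\Delta^{3/2}\beta_k^{-2}).$$
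We have $\sum_k|z_kw_k^\top Ev|\le\|\xi\|\|E\|\lesssim\Delta$. By (A.6), the $\phi_k$ are columns of $\Phi\Gamma$. Therefore, w.h.p.,
$$\operatorname{tr}(GE')\le\mathcal T+C\sqrt\Delta\,\sigma'+C\sqrt{a'}\bigl(\|\Phi E\Phi\|_F+\lambda^{-1}\|\Phi(E^2-K)\Phi\|_F\bigr).\tag{A.14}$$

For deterministic unit vectors $f,f'$ we have $\mathbb E(f^\top Ef')^2\lesssim1$. Flipping any pair $e=\{s,t\}$ changes $f^\top E^2f'$ by at most
$$|f^\top H_eEf'|+|f^\top EH_ef'|+|f_sf_s'|+|f_tf_t'|.$$
The Efron–Stein inequality then gives $\operatorname{Var}(f^\top E^2f')\lesssim\rho(\mathbb E\|E\|^2+n)\lesssim\Delta$. Expanding in the eigenbasis of $\Phi$, the last bracket in (A.14) has expectation $\lesssim\|\Phi\|_F^2\lesssim\sqrt\Delta$.

Let $\mathcal E$ be the high-probability event on which (A.13) and (A.14) hold. Off $\mathcal E$ we have $\mathcal R_e\ge0$ and $|\operatorname{tr}(GE')|\le n^2$. So (A.11) yields $\lambda\,\mathbb E[\mathcal I(a')1_{\mathcal E}]\lesssim\sqrt\Delta\,\sigma'$, and Markov's inequality finishes the proof. ∎

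The same proof applies to $-A$, $-B$ and $-P$.

### A.4 The effect of the tested rows on the embedding

Write $f_{(l)}=w_l^\top f$. Call a random vector $f$ *regular* if
$$\|f\|^2=O_{\mathbb P}(\Delta),\qquad v^\top f=O_{\mathbb P}(1),\qquad\max_{l\in\mathcal N}\mathbb E[f_{(l)}^4\mid B]=O_{\mathbb P}(\rho^2).$$
Regularity is preserved by sums, and by multiplying coordinates in the basis $(v,w_1,w_2,\dots)$ by uniformly bounded factors. For weights $t_l\ge0$ determined by $B$, the conditional Markov inequality gives $\sum_{l\in\mathcal N}t_lf_{(l)}^2=O_{\mathbb P}(\rho\sum_{l\in\mathcal N} t_l)$. The analogous bound with $\rho^2$ holds for double sums involving two regular vectors.

Put
$$x=M_{\mathcal W}\zeta,\qquad y=\zeta-Vx.$$
Then $y\perp\mathcal W$. By (A.9), $\|x\|^2=O_{\mathbb P}(d/\rho)$, and the vectors $\zeta$, $\rho x$ and $y$ are regular.

**Lemma A.5.** *For every regular $f$, $\|(\Pi_{\hat{\mathcal U}}-\Pi_{\mathcal W})f\|^2=o_{\mathbb P}(\rho\sigma)$. Moreover, $2y^\top\Pi_{\hat{\mathcal U}}x=\gamma_n+o_{\mathbb P}(\sigma)$.*

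*Proof.* We treat the $a$ positive eigenvalues. The negative ones, if there are any, are treated by replacing $(A,P,v)$ with $(-A,-P,-v)$ and keeping $V$. This leaves $\xi,\zeta,x,y$ unchanged, and we only use $|\tau|\le1$.

Let $(\hat\lambda_k,\hat u_k)_{k\le a}$ be the top eigenpairs of $A$. Define
$$\hat\Pi=\sum_{k\le a}\hat u_k\hat u_k^\top,\qquad\Pi=\sum_{k\le a}w_kw_k^\top,\qquad D=\hat\Pi-\Pi,\qquad h=\hat\Pi v.$$
By Lemma A.1, $h_0:=\|h\|^2=v^\top h\lesssim\eta$. Put $\nu=\frac12(\beta_a+\max(\beta_{a+1},0))$ and $\delta_l=|\beta_l-\nu|$. Then $\nu\gtrsim\lambda$, and $\delta_l\gtrsim\lambda$ for $l\notin\mathcal N$.

*Step 1: a small exceptional window.* Let $m=\lfloor\epsilon^{1/4}\sigma\rfloor$ and $a_+=\min(a+m,\#\{k:\lambda_k^+\ge\lambda/2\})$. Define $\mathcal J=\{l\ge1:a-m<l\le a_+\}$. Then $\mathcal J\subseteq\mathcal N$ and $|\mathcal J|\le2m=o(\sigma)$. We claim that
$$\sum_{l\in\mathcal N\setminus\mathcal J}\frac\eta{\delta_l}=o_{\mathbb P}(1),\qquad{\sum_{k,l}}'\frac{\eta}{\beta_k-\beta_l}=o_{\mathbb P}(\sigma),\tag{A.15}$$
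where $\sum'$ runs over $k\le a<l$ with $l\in\mathcal N$ and $k,l$ not both in $\mathcal J$.

Lemma A.4 gives $\mathcal I(a')=O_{\mathbb P}(\sqrt\epsilon\,\sigma)$ for each positive $a'\in\{a-m,a,a_+\}$. If $a_+=a+m$, keeping only $a\le k\le a+m$ in $\mathcal I(a_+)$ shows that
$$\sum_{l>a_+,\ l\in\mathcal N}\frac{\eta}{\beta_a-\beta_l+\eta}\le\frac{\mathcal I(a_+)}{m+1}=o_{\mathbb P}(1).$$
If $a_+<a+m$, these denominators are $\gtrsim\lambda$, so the sum is $\lesssim\eta|\mathcal N|/\lambda\to0$. Similarly,
$$\sum_{k\le a-m}\frac{\eta}{\beta_k-\beta_{a+1}+\eta}=o_{\mathbb P}(1).$$
Indeed, when $a+1\in\mathcal N$ we keep only $a-m<l\le a+1$ in $\mathcal I(a-m)$, and otherwise the denominators are $\gtrsim\lambda$.

As both sums are $o_{\mathbb P}(1)$, the $\eta$ in their denominators can be dropped. Now $\delta_l\ge\frac12(\beta_a-\beta_l)$ for $l>a$, and $\delta_k=\frac12\{(\beta_k-\beta_a)+\min(\beta_k-\beta_{a+1},\beta_k)\}$ for $k\le a$. This proves the first part of (A.15). With probability tending to one, every pair in $\sum'$ then has $\beta_k-\beta_l=\delta_k+\delta_l\ge\eta$. So the second sum is at most $2\mathcal I(a)$.

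*Step 2: a variational inequality.* Put $g=\sum_{k\le a}(z_k/\beta_k)w_k$. Since $z_k=\zeta_{(k)}+(Pv)_{(k)}$,
$$\|g\|^2=O_{\mathbb P}(\rho\sigma/\Delta),\qquad0\le\xi^\top g=O_{\mathbb P}(\rho d/\lambda)=o_{\mathbb P}(1).$$
Define
$$\mathcal G=\sum_l\delta_l\|\Omega Dw_l\|^2+\nu\|\Omega h-g\|^2,\qquad R=\sigma+\lambda\mathcal G/\rho.$$
Our aim is to show $R=O_{\mathbb P}(\sigma)$.

The quantity $w_l^\top Dw_l$ equals $-\|Dw_l\|^2$ for $l\le a$ and $\|Dw_l\|^2$ for $l>a$. These quantities sum to $-h_0$. By (A.2),
$$\operatorname{tr}(\hat\Pi A)-\sum_{k\le a}\beta_k=-\sum_l\delta_l\|Dw_l\|^2-\nu h_0+2\xi^\top h+\tau h_0.$$
Use $\|Dw_l\|^2=\|\Omega Dw_l\|^2+h_{(l)}^2$ and $h_0\ge\sum_lh_{(l)}^2$. Complete the square in $h_{(k)}$ for $k\le a$, where $\delta_k+\nu=\beta_k$. The right side is then at most
$$\xi^\top g-\mathcal G+2\sum_{l>a}z_lh_{(l)}+h_0.$$

For a lower bound, let $W_1=(w_k)_{k\le a}$ and $\tilde g=W_1^\top g$. Apply Ky Fan's principle to the orthonormal frame $W_1(I-\tilde g\tilde g^\top)^{1/2}+v\tilde g^\top$. This gives
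$$\operatorname{tr}(\hat\Pi A)-\sum_{k\le a}\beta_k\ge\bigl(2\sqrt{1-\|g\|^2}-1\bigr)\xi^\top g+\tau\|g\|^2.$$
Combining the two bounds,
$$\mathcal G\le2\sum_{l>a}z_lh_{(l)}+h_0+\|g\|^2(1+2\xi^\top g).\tag{A.16}$$
Finally, $h_0=h_0^2+\|\Omega h\|^2$ implies $h_0\le4\|g\|^2+4\mathcal G/\nu$. Hence
$$\Delta h_0=O_{\mathbb P}(\rho\sigma)+O(\epsilon\rho R).\tag{A.17}$$

*Step 3: bounds for regular vectors.* Let $f\perp v$ be regular, and let $f_{\mathcal J}=\sum_{l\in\mathcal J}f_{(l)}w_l$. By Cauchy–Schwarz,
$$\|\Omega Df\|^2\le2\|f_{\mathcal J}\|^2+2\mathcal G\sum_{l\notin\mathcal J}f_{(l)}^2/\delta_l .$$
Here $\|f_{\mathcal J}\|^2=o_{\mathbb P}(\rho\sigma)$. The last sum is $o_{\mathbb P}(\lambda)$: use (A.15) for $l\in\mathcal N$, and $\|f\|^2/\lambda=O_{\mathbb P}(\epsilon\lambda)$ for the rest.

Next, $|v^\top Df|=|h^\top\hat\Pi f|\le\sqrt{h_0}(\|\Pi f\|+\|Df\|)$, and $h_0\|\Pi f\|^2=O_{\mathbb P}(\eta\rho d)=o_{\mathbb P}(\rho)$. Also $\|Dv\|^2=h_0=o(\rho)$. So for every regular $f$,
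$$\|Df\|^2=o_{\mathbb P}(\rho R).\tag{A.18}$$

Now let $f,f'$ be regular with $f\in\mathcal L:=\operatorname{span}\{w_l:l>a,\ l\in\mathcal N\}$. Since $\sum_{k\le a<l}(\beta_k-\beta_l)(w_l^\top Dw_k)^2\le\mathcal G$, (A.15) gives
$$|f^\top D\Pi f'|\le\|f_{\mathcal J}\|\,\|f'_{\mathcal J}\|+\Bigl(\mathcal G\,{\sum_{k,l}}'\frac{f_{(l)}^2f_{(k)}'^2}{\beta_k-\beta_l}\Bigr)^{1/2}=o_{\mathbb P}(\rho R).$$
Together with (A.18), this shows
$$f^\top\hat\Pi f'=f^\top D\Pi f'+(Df)^\top D(I-\Pi)f'=o_{\mathbb P}(\rho R).\tag{A.19}$$

*Step 4: closing the inequality.* By (A.3),
$$\lambda\sum_{l\notin\mathcal N}z_lh_{(l)}=\lambda\sum_{k\le a}(v^\top\hat u_k)^2\sum_{l\notin\mathcal N}\frac{z_l^2}{\hat\lambda_k-\beta_l}\lesssim\Delta h_0.$$
For the remaining $l>a$, the identity $A\hat\Pi v=\hat\Pi Av$ gives $(\beta_l-\tau)h_{(l)}=w_l^\top\hat\Pi\xi-z_lh_0$. Thus
$$\lambda\sum_{l>a,\ l\in\mathcal N}z_lh_{(l)}=f^\top D\xi-h_0f^\top\xi,\qquad f=\sum_{l>a,\ l\in\mathcal N}\frac{\lambda z_l}{\beta_l-\tau}w_l.$$
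The last term is $O(\eta\|\Pi_{\mathcal N}\xi\|^2)=o_{\mathbb P}(\rho)$.

Since $\xi=\Omega\zeta+\Omega Pv$, each of $\xi$ and $f$ is a regular vector plus a vector of squared norm $O(\rho\sqrt d)$. For $f$, both parts lie in $\mathcal L$. By (A.18) and (A.19), $f^\top D\xi=o_{\mathbb P}(\rho R)+O(\rho\sqrt d)$.

Substituting these bounds and (A.17) into (A.16) yields $R\le O_{\mathbb P}(\sigma)+o_{\mathbb P}(1)R$. Therefore
$$R=O_{\mathbb P}(\sigma),\qquad h_0=O_{\mathbb P}(\rho\sigma/\Delta),\qquad\|\Omega h-g\|^2=O_{\mathbb P}(\rho\sigma/\lambda^2).\tag{A.20}$$
Adding (A.18) for the two signs proves the first assertion of the lemma.

*Step 5: the shift.* Let $y^\circ$ and $\xi^\circ$ be the projections of $y$ and $\xi$ onto $\operatorname{span}\{w_l:l\notin\mathcal N\}$. Then $y-y^\circ$ is a regular vector in $\mathcal L$ plus $O_{\mathbb P}(1)v$. Also $|h^\top x|^2\le h_0\|x\|^2=O_{\mathbb P}(\epsilon)$. By (A.18) and (A.19),
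$$y^\top\hat\Pi x=y^{\circ\top}\hat\Pi\,\Pi x+o_{\mathbb P}(\sigma).$$
By (A.3), uniformly in $k\le a$,
$$y^{\circ\top}\hat u_k=\frac{v^\top\hat u_k}{\hat\lambda_k}\Bigl\{y^{\circ\top}\xi+O\bigl(\|y\|\,\|B\xi^\circ\|/\lambda\bigr)\Bigr\}.$$

Both $y^\circ$ and $\xi$ are within $o_{\mathbb P}(\sqrt\Delta)$ of $\zeta$, and $\|\zeta\|^2=\operatorname{tr}V+O_{\mathbb P}(\sqrt\Delta)$ by Chebyshev's inequality. Next, $\mathbb E\|P\zeta\|^2\lesssim\rho\|P\|_F^2+\Delta\lesssim\Delta^2$, so
$$\|B\xi^\circ\|\le\|B-P\|\,\|\zeta\|+\|P\zeta\|+\lambda\|Pv\|=o_{\mathbb P}(\lambda\sqrt\Delta).$$
The expression in braces is therefore $\operatorname{tr}V+o_{\mathbb P}(\Delta)$, uniformly in $k$.

Put $x'=\sum_{k\le a}(x_{(k)}/\beta_k)w_k$. Then $\|x'\|^2=O_{\mathbb P}(\sigma/(\rho\Delta))$ and $\xi^\top x'=O_{\mathbb P}(d/\lambda)=o_{\mathbb P}(1)$. From $Ax'=\Pi x+(\xi^\top x')v$ we get
$$\hat u_k^\top\Pi x/\hat\lambda_k=\hat u_k^\top x'-(\xi^\top x')\,v^\top\hat u_k/\hat\lambda_k.$$
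Sum over $k$ and use Cauchy–Schwarz and (A.20):
$$y^{\circ\top}\hat\Pi\,\Pi x=\operatorname{tr}(V)\,h^\top x'+o_{\mathbb P}\bigl(\Delta\sqrt{h_0}\,\|x'\|+\Delta h_0/\lambda\bigr)=\operatorname{tr}(V)\,h^\top x'+o_{\mathbb P}(\sigma).$$
By (A.20) and (2.1), $\Omega h$ is within $O_{\mathbb P}(\sqrt{\rho\sigma}/\lambda)$ of $\sum_{k\le a}(\zeta_{(k)}/\beta_k)w_k$. Making this replacement costs $O_{\mathbb P}(\sqrt\epsilon\,\sigma)$. Hence
$$y^\top\hat\Pi x=\operatorname{tr}(V)\sum_{k\le a}\zeta_{(k)}x_{(k)}\beta_k^{-2}+o_{\mathbb P}(\sigma).$$
Add the negative part and write $\mathcal B=W^\top BW$. Then
$$y^\top\Pi_{\hat{\mathcal U}}x=\operatorname{tr}(V)\,\zeta^\top W\mathcal B^{-2}(W^\top VW)^{-1}W^\top\zeta+o_{\mathbb P}(\sigma).$$
By (A.10), the main term is $\operatorname{tr}(V)\operatorname{tr}(\mathcal B^{-2})+O_{\mathbb P}(\epsilon\sqrt d)$. By Weyl's inequality, this equals $\gamma_n/2+o_{\mathbb P}(\sigma)$. ∎

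### A.5 Proof of Theorem 3.1

Since $\hat S(\hat X_i-\hat X_j)=\sqrt2\,\hat X^\top Av$, we can write
$$T_{\mathrm{ASE}}=(Av)^\top\hat U(\hat U^\top\hat V\hat U)^{-1}\hat U^\top Av.$$
Let $T_0=(Av)^\top M_{\hat{\mathcal U}}Av$ and $Q_n=(Av)^\top M_{\mathcal W}Av$. Lemma A.3 gives $Q_n\approx\chi^2_d(\mu_n)$.

*Comparison of $T_0$ with $Q_n$.* The function $J(u)=2u^\top\zeta-u^\top Vu$ is maximized over $\mathcal W$ at $x$, and over $\hat{\mathcal U}$ at $\hat x=M_{\hat{\mathcal U}}\zeta$. Since $y^\top x=0$, every $u\in\hat{\mathcal U}$ satisfies
$$J(u)-J(x)-2y^\top\Pi_{\hat{\mathcal U}}x=2(\Pi_{\hat{\mathcal U}}y)^\top(u-x)-(u-x)^\top V(u-x).$$
By Lemma A.5, $\|\Pi_{\hat{\mathcal U}}y\|^2=o_{\mathbb P}(\rho\sigma)$ and $\|\Pi_{\hat{\mathcal U}}x-x\|^2=o_{\mathbb P}(\sigma/\rho)$. So the right side is bounded above by $o_{\mathbb P}(\sigma)$ uniformly in $u$, and it is $o_{\mathbb P}(\sigma)$ at $u=\Pi_{\hat{\mathcal U}}x$. It follows that
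$$J(\hat x)=J(x)+\gamma_n+o_{\mathbb P}(\sigma),\qquad\|\hat x-x\|^2=o_{\mathbb P}(\sigma/\rho).\tag{A.21}$$
Since $Av=\zeta+Pv$, Lemma A.2 and (2.1) give
$$T_0-Q_n=J(\hat x)-J(x)+2(\hat x-x)^\top Pv+\mu(\hat{\mathcal U})-\mu(\mathcal W)=\gamma_n+o_{\mathbb P}(\sigma).$$

*The estimated variances.* Put $\tilde x=M_{\hat{\mathcal U}}Av$. We claim that
$$\|\tilde x\|_4^2=O_{\mathbb P}(\sqrt\eta\,\sigma/\rho).\tag{A.22}$$
Decompose $\tilde x=x+\Pi_{\mathcal N}(\hat x-x)+M_{\hat{\mathcal U}}Pv+(I-\Pi_{\mathcal N})\hat x$.

* By (A.9), $\mathbb E[\|x\|_4^4\mid B]\lesssim\rho^{-2}\sum_s\|W^\top e_s\|^4\lesssim\eta d/\rho^2$.
* By Lemma A.1, any $u$ in $\hat{\mathcal U}$ or in the range of $\Pi_{\mathcal N}$ has $\|u\|_4^2\le\|u\|_\infty\|u\|\lesssim\sqrt\eta\,\|u\|^2$. With (A.21) and (2.1), this handles the second and third terms.
* By (A.3), $\|(I-\Pi_{\mathcal N})\hat U\|_F^2\lesssim\|\hat U^\top v\|^2\lesssim\eta$. The last term thus has squared Euclidean norm $O_{\mathbb P}(\eta d/\rho)$, and $\eta d\le\sqrt{\eta d}$.

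This proves (A.22).

Let $Z=\hat U^\top(\hat V-V)\hat U$ and $\Sigma=\hat U^\top V\hat U$. Lemma A.2 gives $\|\hat V-V\|_F=o_{\mathbb P}(\rho/\sqrt\eta)$, so $\|Z\|\lesssim\sqrt\eta\,\|\hat V-V\|_F=o_{\mathbb P}(\rho)$. In particular, $T_{\mathrm{ASE}}$ is well defined with probability tending to one. We have
$$(\Sigma+Z)^{-1}=\Sigma^{-1}-\Sigma^{-1}Z\Sigma^{-1}+\Sigma^{-1}Z(\Sigma+Z)^{-1}Z\Sigma^{-1}.$$
Since $\hat V-V$ is diagonal, Hölder's inequality gives
$$\begin{aligned}|T_{\mathrm{ASE}}-T_0|&\le|\tilde x^\top(\hat V-V)\tilde x|+C\rho^{-1}\|\hat U^\top(\hat V-V)\tilde x\|^2\\&\le\|\hat V-V\|_F\,\|\tilde x\|_4^2\,\bigl(1+C\rho^{-1}\sqrt\eta\,\|\hat V-V\|_F\bigr)=o_{\mathbb P}(\sigma).\end{aligned}$$
This proves (3.1).

*Consequences.* Note that $\gamma_n\asymp\Delta\sum_{k\le d}\lambda_k^{-2}$. If $\gamma_n=o(\sqrt d)$, then $T_{\mathrm{ASE}}=Q_n+o_{\mathbb P}(\sqrt d)$. The anti-concentration property used in Lemma A.3 then gives $T_{\mathrm{ASE}}\approx\chi_d^2(\mu_n)$.

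Otherwise, $\gamma_n/\sqrt{2d}\to\kappa\in(0,\infty]$ along a subsequence. Along it $d\to\infty$, because $\gamma_n\lesssim\epsilon d$. As $\mu_n=O(\sqrt d)$, the variable $(Q_n-d-\mu_n)/\sqrt{2d}$ tends in distribution to $N(0,1)$. By (3.1), $(T_{\mathrm{ASE}}-d-\mu_n)/\sqrt{2d}$ tends to $N(\kappa,1)$, or to $+\infty$ if $\kappa=\infty$. This proves (3.2) and the formula for the limiting size. ∎

### A.6 Proofs of Corollaries 3.2 and 3.3

In Corollary 3.2, $P$ is positive semidefinite of rank $d$, with $\lambda_1\asymp\Delta$ and $\lambda_2=\dots=\lambda_d=\Delta(p_1-p_2)/d$. Conditions 1–3 hold, and $\gamma_n/\sqrt d\asymp d^{5/2}/\Delta$. Theorem 3.1 gives both claims.

In Corollary 3.3, Condition 1 follows from compactness and $|P|=P$. It remains to check Condition 3. Fix a rational $\delta>0$, and choose a neighborhood of $x_0$ on whose square $|f-f(x_0,x_0)|\le\delta$. Almost surely, it contains at least $\pi n$ latent positions for some $\pi>0$ and all large $n$. Let $\bar e$ be the average of the corresponding vectors $e_s$. Then
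$$\|P^{1/2}(e_i-\bar e)\|^2\le4\delta\rho,\qquad\|\bar e\|^2\le(\pi n)^{-1}.$$
Put $\Pi=I-\Pi_{\mathcal S_-}$, so that $\|\Pi P\|\le2\lambda\le2\Delta/d$. Hence
$$\|\Pi Pe_i\|^2\le2\lambda\|\Pi P^{1/2}e_i\|^2\le4\lambda\rho\Bigl(4\delta+\frac{2}{\pi d}\Bigr).$$
Let $n\to\infty$ and then $\delta\to0$. Since $Pe_j=Pe_i$, Condition 3 follows. ∎
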